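# On blossoms and compact systems for matchings

Claude

*Autonomous unpublished manuscript*

We determine, up to a quasi-polynomial, the size of the smallest linear extended formulation for the convex hull of all matchings of an arbitrary graph. It is governed by a combinatorial parameter, the blossom depth, and by one family of obstructions, the crossed cliques. Consequently, if a graph on $n$ nodes, none isolated, admits any formulation with $s$ inequalities, then it admits an explicit symmetric one of size $2^{(\log s)^{O(1)}}$ that depends only on $n$ and $s$.

*Key words:* Matching polytope, extended formulations, graph minors.

## 1. Introduction

Edmonds (1965) described the matching polytope by exponentially many inequalities, and it is natural to ask when extra variables allow a short description. Barahona (1993) found a compact system for perfect matchings in planar graphs, and Gerards (1991) found one for graphs of bounded genus. For cuts Barahona obtained a sharper type of statement. He wrote a single system on the complete graph and identified exactly the subgraphs on which it solves the max cut problem. On the negative side, Yannakakis (1991) excluded symmetric compact systems for matchings in complete graphs, and Rothvoss (2017) excluded all compact systems. The bound of Rothvoss has recently been extended to semidefinite formulations (OpenAI, 2026).

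These lower bounds concern the worst graph. In this paper we ask the question for each graph separately. Let $P(G)$ be the convex hull of the incidence vectors of all matchings of $G$. Let $\operatorname{xc}(G)$ be the least number of inequalities in a linear system that projects onto $P(G)$. We introduce the *blossom depth* $d(G)$ and the order $\kappa(G)$ of the largest *crossed clique* contained in $G$. We prove that, for graphs with $n\ge2$ nodes and no isolated node, each of the three numbers

$$\log \operatorname{xc}(G),\qquad d(G)+\log n,\qquad \kappa(G)+\log n$$

is bounded by a fixed polynomial in any of the others.

The upper bound on $\operatorname{xc}(G)$ comes from one symmetric system on $K_n$, of the type introduced by Sherali and Adams (1990). So for every graph this system is optimal up to a quasi-polynomial. The exponents we obtain are very large. The results concern linear formulations and all matchings; we make no such claim for perfect matchings.

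The closest earlier results of this kind deal with other problems. Aboulker, Fiorini, Huynh, Macchia and Seif (2019) related the extension complexity of the correlation polytope of a graph to its treewidth. Chan, Lee, Raghavendra and Steurer (2016) proved a worst-case optimality theorem for Sherali–Adams relaxations of constraint satisfaction problems. For matchings treewidth cannot be the answer, since bipartite graphs are easy. Moreover, subdividing every edge of a graph makes it bipartite, so $\operatorname{xc}$ is not monotone under minors.

Graphs are simple and logarithms have base 2. For a node set $D$, we write $E(D)$ for the set of edges inside $D$, and $\partial D$ for the set of nodes outside $D$ with a neighbor in $D$. A *model* of a graph $J$ in $G$ is a family of disjoint connected *branch sets*, one for each node of $J$, such that adjacent nodes have adjacent branch sets.

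A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. A *blossom* is a 2-connected factor-critical graph, and a blossom of $G$ is a subgraph that is a blossom. Odd cycles are blossoms, and no blossom is bipartite. Pulleyblank and Edmonds (1974) showed that $P(G)$ is defined by nonnegativity, the degree inequalities, and

$$2x(E(S))\le |S|-1 \tag{1.1}$$

for the sets $S$ that induce blossoms. Inequality (1.1) is valid for every odd set $S$.

Section 2 defines the blossom depth and gives the system. Sections 3 and 4 define crossed cliques and show that they need exponential systems. Sections 5 and 6, which use no polyhedral theory, show how to find a crossed clique. The main theorem is assembled in Section 7.

## 2. Blossom depth and a system on $K_n$

Put $d(G)=0$ if $G$ is bipartite. Otherwise put

$$d(G)=1+\max_H\ \min_{v\in V(H)} d(H-v),$$

where $H$ ranges over the blossoms of $G$. Thus one player repeatedly chooses a blossom in what is left, the other deletes one of its nodes, and $d(G)$ is the length of the game.

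**Lemma 2.1.** *The depth does not increase under taking subgraphs. If $G$ is not bipartite, $d(G)$ is the largest depth of a blossom of $G$. For every node set $X$ we have $d(G)\le |X|+d(G-X)$.*

**Proof.** The first two statements follow from the definition. For the third, let $X=\{v\}$. A blossom $H$ containing $v$ contributes at most $1+d(H-v)\le 1+d(G-v)$ to $d(G)$. Any other blossom is a blossom of $G-v$. □

Let $V$ be the node set of $K_n$. A *plan* is a family of disjoint subsets of $V$, each of size one or two. Pairs stand for matching edges and singletons for exposed nodes. The system $R_k(K_n)$ has a variable $y(\pi)\ge0$ for every plan $\pi$ with at most $k+1$ members, and the equations

$$y(\emptyset)=1,\qquad y(\pi)=\sum_{c\ni v}y(\pi\cup\{c\}). \tag{2.1}$$

Here $|\pi|\le k$, the node $v$ lies in no member of $\pi$, and the sum is over those $c$ for which $\pi\cup\{c\}$ is a plan. We write $x(e)=y(\{e\})$. The system has size $n^{O(k+1)}$ and is invariant under all permutations of $V$.

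The next proof is the usual conditioning argument for lift-and-project methods, cf. Lovász and Schrijver (1991).

**Theorem 2.2.** *If $G$ is a subgraph of $K_n$ and $d(G)\le k$, then the projection of $R_k(K_n)$ onto the variables $x(e)$, $e\in E(G)$, is $P(G)$.*

**Proof.** Every matching gives a 0–1 solution, so the projection contains $P(G)$. For the converse we use induction on $k$. The equations with $\pi=\emptyset$ imply the degree inequalities, which settles $k=0$.

Let $H$ be an induced blossom of $G$, and choose $v\in V(H)$ with $d(H-v)\le k-1$. For each $c\ni v$ with $y(\{c\})>0$, the numbers $y(\pi\cup\{c\})/y(\{c\})$ solve $R_{k-1}$ on $V\setminus c$. Let $x^c$ be the corresponding edge vector. Extend it by 1 on $c$ if $c$ is a pair, and by 0 on all other pairs that meet $c$.

By induction $x^c$ restricts to a point of $P(H-c)$, and hence to a point of $P(H)$. By (2.1), $x=\sum_{c\ni v}y(\{c\})x^c$, a convex combination. So $x$ satisfies (1.1) for $H$. □

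## 3. Crossed cliques

To *split* a node $v$ is to replace it by a path $v'wv''$ and to distribute the edges at $v$ between $v'$ and $v''$. We call $v'$ and $v''$ *copies* of $v$. Replacing an edge by an odd path is a sequence of splittings. We say that $G$ *contains* $J$ if some subgraph of $G$ arises from $J$ by splittings.

**Lemma 3.1.** *If $G$ contains $J$, then $\operatorname{xc}(J)\le\operatorname{xc}(G)$.*

**Proof.** Deleting an edge corresponds to passing to a face. After a splitting, the matchings that cover $w$ span a face, and this face projects onto the matching polytope of the unsplit graph. □

Take $m$ nodes, called *terminals*. For each pair $e$ of terminals take an odd path joining them, the *wire* $e$, with all wires internally disjoint. Label the edges of each wire $1,0,1,\dots,0,1$. Every inner node then meets one 0-edge and one 1-edge.

Now choose any family of disjoint pairs of inner nodes. Replace each chosen pair $\{a,b\}$ by a $4\times4$ grid $\Gamma$ with corners $a_0,b_0,a_1,b_1$ in cyclic order. For $\sigma=0,1$, the $\sigma$-edge that ended at $a$ now ends at $a_\sigma$, and likewise for $b$. The nodes $a$ and $b$ may lie on the same wire. Any graph obtained in this way is a *crossed $K_m$*. We let $\kappa(G)$ be the largest $m$ such that $G$ contains a crossed $K_m$.

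Give $\Gamma$ coordinates with $a_0=00$, $a_1=33$, $b_0=03$ and $b_1=30$. Consider the two paths

$$L=(00,01,02,12,13,23,33),\qquad L'=(00,01,11,21,31,32,33).$$

The following node sets have the perfect matchings shown.

| Node set | Perfect matching |
|---|---|
| $\Gamma-L-b_0$ | 10–11, 20–21, 30–31, 22–32 |
| $L\setminus L'$ | 02–12, 13–23 |
| $L'\setminus L$ | 11–21, 31–32 |
| $\Gamma-L'-b_1$ | 10–20, 02–03, 12–13, 22–23 |

Define node sets $C_0,\dots,C_6$ to be, in order,

$$\Gamma,\quad \Gamma-b_0,\quad L,\quad L\cup L',\quad L',\quad \Gamma-b_1,\quad \Gamma .$$

Each contains $a_0$ and $a_1$. The paths $L-a_\sigma$ and $L'-a_\sigma$ have perfect matchings. Hence the table gives, for $\sigma\in\{0,1\}$ and $1\le j\le4$, a matching $M_{\sigma j}$ of $\Gamma-a_\sigma$ such that both $C_j-a_\sigma$ and $C_{j+1}-a_\sigma$ are unions of its edges. In particular $\Gamma-a_\sigma-b_\tau$ has a perfect matching for all $\sigma,\tau$. A symmetry of the square interchanges $a$ and $b$, and gives analogous sets $C'_j$ and matchings $M'_{\tau j}$.

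Let $\alpha$ and $\beta$ be vectors indexed by the wires, with $\alpha_e\in\{0,\dots,6\}$ and $\beta_e\in\{0,\dots,5\}$. Let $X$ be an odd set of terminals. We call $(\alpha,\beta,X)$ *admissible* if:

- $\alpha_e-\beta_e\in\{0,1\}$ for every $e$;
- the pairs $e$ with $\alpha_e>0$ are disjoint from each other and from $X$.

In the next two definitions, $e$ and $f$ denote the wires of $a$ and $b$ in a given grid.

The node set $S(\alpha,X)$ consists of:

- the set $X$, and the terminals of the wires with $\alpha$-value 6;
- the unreplaced inner nodes of the wires with $\alpha$-value 0 or 6;
- in each grid, $C_{\alpha_f}$ if $\alpha_e\in\{0,6\}$, $C'_{\alpha_e}$ if $\alpha_f\in\{0,6\}$, and nothing otherwise.

The two rules for a grid agree when both apply. Since $C_0=C_6$ and $C_0'=C_6'$, we have

$$S(\alpha+6\chi^e,X)=S(\alpha,X\cup e)\qquad\text{if }\alpha_e=0, \tag{3.1}$$

where $\chi^e$ is the unit vector of $e$.

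Say that a wire is *set to 0* if its $\beta$-value is 0, and *set to 1* if its $\beta$-value is 5. The matching $M(\beta)$ consists of the $\sigma$-edges of every wire set to $\sigma$, together with the following edges in each grid:

- a perfect matching of $\Gamma-a_\sigma-b_\tau$, if $e$ is set to $\sigma$ and $f$ to $\tau$;
- $M_{\sigma\beta_f}$ if only $e$ is set, to $\sigma$, and $M'_{\tau\beta_e}$ if only $f$ is set, to $\tau$;
- nothing if neither is set.

**Lemma 3.2.** *If $(\alpha,\beta,X)$ is admissible, then $S=S(\alpha,X)$ is odd, and the slack of $M(\beta)$ in (1.1) is $|X|-1$.*

**Proof.** The nodes of $X$ are exposed, so it suffices to show that $S\setminus X$ is a union of edges of $M(\beta)$.

Consider a wire $e$. If $\alpha_e\in\{0,6\}$, then $e$ is set, say to $\sigma$, and both ends of each of its $\sigma$-edges lie in $S$. If $e$ is set to $\sigma$ and $\alpha_e\in\{1,5\}$, then no end of a $\sigma$-edge lies in $S$. For the corners this holds because $C'_1=\Gamma-a_0$ and $C'_5=\Gamma-a_1$. Thus no wire edge of $M(\beta)$ leaves $S$, and every node of $S\setminus X$ outside the grids is covered.

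Now consider a grid. If both wires are set, then $S$ contains all or none of $\Gamma-a_\sigma-b_\tau$, and the corners $a_\sigma,b_\tau$ are covered by wire edges. If only $e$ is set, then $S\cap\Gamma$ is $\emptyset$, $C_{\beta_f}$ or $C_{\beta_f+1}$, and we use the property of $M_{\sigma\beta_f}$. The case where only $f$ is set is symmetric. If neither is set, $S\cap\Gamma=\emptyset$. □

## 4. A lower bound for crossed cliques

The count of triples that ends the next proof is due to Rothvoss (2017). The use of mutual information follows Braun and Pokutta (2015) and Göös, Jain and Watson (2018). What we add is that the argument needs only small alternating moves of the odd set and the matching, and that such moves can pass through the grids.

**Theorem 4.1.** *There is an absolute constant $c$ such that $m\le c\log\operatorname{xc}(J)$ for every crossed $K_m$, say $J$, with $m\ge2$.*

**Proof.** Put $R=\operatorname{xc}(J)+1$. By the factorization theorem of Yannakakis (1991) and Lemma 3.2, there are nonnegative functions $f_r,g_r$ with

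$$\sum_{r=1}^R f_r(\alpha,X)\,g_r(\beta)=|X|-1 \tag{4.1}$$

for all admissible triples. Here $f_r(\alpha,X)$ depends only on the set $S(\alpha,X)$. Let $q=\lfloor (m-3)/36\rfloor$. We may assume $q\ge1$. We suppose that $(\log R)/q$ is smaller than a suitable absolute constant, and derive a contradiction.

Let $B$ be a set of 36 terminals. A *state* on $B$ is a pair $(a,b)$ of vectors, supported on pairs inside $B$, that satisfies the conditions imposed above on $(\alpha,\beta)$. Join two states if they have the same $a$ or the same $b$. This *state graph* has constant size. It is connected, because the wires can be raised one at a time through $(0,0),(1,0),(1,1),\dots,(6,5)$.

Perform the following experiment.

1. Choose uniformly disjoint sets of terminals $T,B_1,\dots,B_q$ with $|T|=3$ and $|B_i|=36$.
2. Independently for each $i$, choose a uniform edge $\omega_i$ of the state graph on $B_i$, and a uniform end $z_i=(a_i,b_i)$ of $\omega_i$.
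3. With $\alpha=\sum a_i$ and $\beta=\sum b_i$, choose $r$ with probability $f_r(\alpha,T)g_r(\beta)/2$.

Let $\Omega$ consist of $T$, the $B_i$ and the $\omega_i$. Given $\Omega$, the $z_i$ are independent. So $\sum_i I(r;z_i\mid\Omega)\le\log R$, and by symmetry

$$I(r;z_1\mid\Omega)\le(\log R)/q. \tag{4.2}$$

Put $Y=T\cup B_1$, and let $W$ consist of $Y$ and all $B_i,\omega_i$ with $i\ge2$. Given $W$, the set $T$ is a uniform triple in $Y$. For arguments supported inside $Y$, define

$$\bar f_r(a,X)=\mathbb E\Big[f_r\Big(a+\sum_{i\ge2}a_i,X\Big)\Bigm|W\Big],\qquad \bar g_r(b)=\mathbb E\Big[g_r\Big(b+\sum_{i\ge2}b_i\Big)\Bigm|W\Big].$$

Each $\omega_i$ determines $a_i$ or $b_i$, so the two sums are independent given $W$. Hence (4.1) also holds for $\bar f_r,\bar g_r$. Given $W$, $T$, $\omega_1$ and $z_1=z=(a,b)$, the distribution of $r$ is

$$p_z(r)=\bar f_r(a,T)\,\bar g_r(b)/2 .$$

Let $\Delta(r)$ be the sum of $|p_z(r)-p_{z'}(r)|$ over the edges $zz'$ of the state graph on $B_1$. By (4.2) and Pinsker's inequality,

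$$\mathbb E\sum_r\Delta(r)=O\big(\sqrt{(\log R)/q}\big). \tag{4.3}$$

Write $p_0$ for $p_{(0,0)}$. Call $T$ *good for $r$* if $p_0(r)>0$ and $\Delta(r)\le\eta\, p_0(r)$, where $\eta>0$ is a small constant.

If $T$ is good for $r$, every $p_z(r)$ lies between $(1-\eta)p_0(r)$ and $(1+\eta)p_0(r)$. Along an edge of the state graph, $\bar f_r(\cdot,T)$ either stays fixed or changes by the same factor as $p_z(r)$. So we can fix $\eta$ such that $\bar f_r(a,T)\ge\bar f_r(0,T)/2$ and $\bar g_r(b)>0$ for all states $(a,b)$. Take $a$ equal to 6 on a perfect matching of $B_1$ and use (3.1). Then

$$\bar f_r(0,Y)\ge\tfrac12\bar f_r(0,T),\qquad \bar g_r(5\chi^e)>0\quad\text{for every pair }e\subseteq Y\setminus T. \tag{4.4}$$

The total $p_0$-mass of those $r$ for which $T$ is not good is at most $\sum_r\Delta(r)/\eta$. By (4.3) and our assumption, its expectation is at most $1/2$. We can therefore fix $W$ such that

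$$\sum_r\ \sum_{T\text{ good for }r}\bar f_r(0,T)\,\bar g_r(0)\ \ge\ \binom{39}{3}=9139. \tag{4.5}$$

Suppose $T$ and $T'$ are good for the same $r$, and $T'\setminus T$ contains a pair $e$. By (3.1) and (4.4),

$$\bar f_r(6\chi^e,T'\setminus e)\,\bar g_r(5\chi^e)=\bar f_r(0,T')\,\bar g_r(5\chi^e)>0 .$$

This contradicts (4.1), since $|T'\setminus e|=1$. So any two triples good for $r$ share two terminals, and there are at most $1+3\cdot36=109$ of them. By (4.4), the left side of (4.5) is at most

$$218\sum_r\bar f_r(0,Y)\,\bar g_r(0)=218\cdot38=8284,$$

a contradiction. □

## 5. Grids in graphs with no crossed clique

In this section and the next, $G$ has $n\ge3$ nodes and contains no crossed $K_m$, where $m\ge4$. A node set or subgraph is *heavy* if it has more than $2n/3$ nodes, and *light* otherwise.

A subgraph $H$ is *$\theta$-robust* if $H-X$ has a heavy blossom whenever $|X|\le\theta$. In that case $H-X$ has exactly one heavy component. If $|X|<\theta$ and $B$ is a heavy blossom of $H-X$, then for every node $v$ the graph $B-v$ lies in the heavy component of $H-X-v$. Indeed, it is connected and too large to miss that component.

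Our goal is the following.

**Proposition 5.1.** *There are a number $\theta\le(m\log n)^{O(1)}$ and a set $A$ of at most $\theta$ nodes such that no blossom of $G-A$ is $\theta$-robust.*

If $G$ is not $\theta$-robust, a set that witnesses this can serve as $A$. So we assume that $G$ is $\theta$-robust. The value of $\theta$ will be fixed last.

We need two definitions. An *odd $K_\ell$ model* consists of $\ell$ disjoint trees, each properly 2-colored, with a monochromatic edge between every two of them.

A graph is *$p$-almost embeddable* if it is the union of a graph $G_0$, embedded in a surface of Euler genus at most $p$, and at most $p$ disjoint *vortices*. Each vortex has its own closed disc. These discs are disjoint, and a disc meets $G_0$ only in nodes $v_1,\dots,v_r$, in this order on its boundary. The vortex meets $G_0$ in exactly these nodes, and has a path decomposition $W_1,\dots,W_r$ with $v_i\in W_i$ and $|W_i|\le p$.

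We use the following known theorems.

**(A)** (Geelen, Gerards, Reed, Seymour and Vetta, 2009, Theorem 13.) For every $\ell$ there is $t=O(\ell^2)$ with this property. If a graph has no odd $K_\ell$ model, then for every $K_t$ model in it there is a set $X$, $|X|<8\ell$, after whose deletion the block that meets all branch sets disjoint from $X$ is bipartite.

**(B)** (The same paper, Lemma 11.) For every node set $Y$, either there are $k$ disjoint odd paths with both ends in $Y$, or at most $2k-2$ nodes meet all such paths.

**(C)** (Robertson and Seymour, 1995, Section 5.) Let $Z$ be a node set and consider a clique model with at least $3|Z|$ branch sets. Suppose no set $X$ with $|X|<|Z|$ separates $Z\setminus X$ from a branch set disjoint from $X$. Then there is a $K_{|Z|}$ model in which each branch set contains one node of $Z$.

**(D)** (Gorsky, Seweryn and Wiederrecht, 2025.) There is $p=t^{O(1)}$ such that every graph with no $K_t$ minor has a tree decomposition of the following kind. Adjacent bags share at most $p$ nodes, and each torso becomes $p$-almost embeddable after deleting at most $p$ nodes. The torso of a bag is the graph it induces, with its intersections with adjacent bags made into cliques.

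**(E)** (Thilikos and Wiederrecht, 2026, Theorem 4.2.) There is a constant $c$ with this property. Suppose that deleting at most $cN^{20}$ nodes from a graph always leaves a component with more than two thirds of its nodes. Then the graph has a model of the $N\times N$ grid such that, whenever $|X|<N$, the rows that miss $X$ lie in the largest component left by deleting $X$.

**Lemma 5.2.** *There are $h,t=m^{O(1)}$, with $t\ge4h$, such that the following holds if $\theta\ge h$. For every $K_t$ model in $G$ there is a set $X$, $|X|\le h$, such that the branch sets missing $X$ lie in a light component of $G-X$.*

**Proof.** Split $K_m$ into a graph $J$ of maximum degree three with $O(m^2)$ nodes. Put $\ell=|V(J)|+3|E(J)|$. We claim that $G$ has no odd $K_\ell$ model.

Suppose it has one. Assign one tree to each node of $J$ and three trees to each edge. An edge $uv$ can be routed from the tree of $u$ to the tree of $v$ through its first two trees, with or without a detour through the third between them. The two routes use three and four monochromatic edges, so they have different parities. Choose in each node tree a branch node joined to the at most three attachments. Then choose the routes so that every edge of $J$ becomes an odd path. This shows that $G$ contains $K_m$, which is a crossed $K_m$, a contradiction.

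Put $h=8\ell$, take $t\ge4h$ large enough for (A), and let $X_0$ be the set given by (A). A heavy blossom of $G-X_0$ is not bipartite, so it lies in a block other than the one named in (A). Add to $X_0$ a cut node between these two blocks, if one is needed. The resulting set is $X$. □

For $U\subseteq V(G)$, let $G_U$ be obtained from $G[U]$ by making $\partial C$ a clique for every component $C$ of $G-U$. The reduction in the next proof is modeled on Grohe and Marx (2015).

**Lemma 5.3.** *There is $p=m^{O(1)}$ such that, if $\theta\ge p$, there are sets $A\subseteq U$ with these properties: $|A|\le p$; the graph $G_U-A$ is a subgraph of a $p$-almost embeddable graph; and every component $C$ of $G-U$ is light and has $|\partial C|\le p$.*

**Proof.** We take $p\ge2h$. Call $U$ *reduced* if:

- every component $C$ of $G-U$ is light and has $|\partial C|\le h$;
- $G_U$ has a model in $G$ in which the branch set of each $u\in U$ contains $u$.

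The set $V(G)$ is reduced. Let $U$ be a minimal reduced set. Every heavy connected set meets $U$. Also, for $Z\subseteq U$, two nodes of $U\setminus Z$ are connected in $G-Z$ exactly when they are connected in $G_U-Z$.

We claim that $G_U$ has no $K_t$ minor. Suppose it has a model $B_1,\dots,B_t$. Call $Z\subseteq U$ *useful* if some component $D$ of $G_U-Z$ contains a set $B_i$ and lies in a light component of $G-Z$.

Lift the model to $G$ and take $X$ from Lemma 5.2. Let $Z_0$ be the set of $u\in U$ whose branch sets meet $X$, so $|Z_0|\le h$. The component $D$ of $G_U-Z_0$ that contains the sets $B_i$ missing $Z_0$ lies in a light component of $G-X$. The heavy component of $G-X-Z_0$ therefore contains a node of $U\setminus D$. It follows that $Z_0$ is useful.

Choose a useful $Z$ of minimum size, with its component $D$. No set $Z_1\subseteq D\cup Z$ with $|Z_1|<|Z|$ cuts off, in $G_U$, a subset of $D$ that contains some $B_i$. Such a set would be useful, because the heavy component of $G-Z-Z_1$ contains a node of $U\setminus D$. In particular $Z$ is the neighborhood of $D$ in $G_U$.

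At least $3h$ of the $B_i$ miss $Z$, and they all lie in $D$. So (C) applies in $G_U[D\cup Z]$, and this graph can be contracted onto a clique on $Z$. Now $G_{U\setminus D}$ is $G_U-D$ with $Z$ made a clique. The only new component of $G-(U\setminus D)$ is the light component of $G-Z$ containing $D$. So $U\setminus D$ is reduced, a contradiction. The claim is proved.

Apply (D) to $G_U$. Extend the decomposition to $G$ by adding a leaf bag $C\cup\partial C$ for each component $C$ of $G-U$. Each edge of the tree defines a separator of size at most $p$; direct the edge toward the heavy component. Some bag is a sink, and it is not one of the new leaves.

Every component outside this bag is light, and its neighborhood is a clique of the torso of size at most $p$. Replace $U$ by this bag, and let $A$ be the set of nodes deleted from its torso in (D). □

A *local grid of order $N$* in a robust subgraph $H$ is a model of the $N\times N$ grid, whose branch sets we call *cells*, with two properties. Distances between cells are measured in the maximum norm.

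1. If a cell is not on the border of the grid, all its neighbors in $H$ lie in cells at distance one from it.
2. If $|X|<N$, every row or column of cells that misses $X$ lies in the heavy component of $H-X$.

**Lemma 5.4.** *For each $N\ge3$ there is a bound $(mN)^{O(1)}$ such that, if $\theta$ exceeds it, every $\theta$-robust blossom $H$ of $G-A$ has a local grid of order $N$.*

**Proof.** Let $N'$ be a sufficiently large polynomial in $p$ and $N$. By (E), $H$ has a grid model of order $(p+1)N'$ with property 2. Since $H$ is connected, we can enlarge the cells until they partition $V(H)$.

Merge the cells in square groups of side $p+1$. Every group meets $U$. Otherwise it would lie in a component $C$ of $G-U$. One of its $p+1$ rows would miss $\partial C$, so that whole row of the grid would lie in $C$. By property 2, $C$ would be heavy.

Let $F$ be the graph obtained from $H$ by contracting the groups. It has a spanning $N'\times N'$ grid. Intersecting the groups with $U$ gives a model of $F$ in $G_U-A$, and hence in a $p$-almost embeddable graph. Mark the nodes of $F$ whose branch sets meet a vortex.

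We first show that a minor in which every branch set meets a vortex has treewidth $O(p^3)$. By contracting inside branch sets and deleting unused nodes, we may assume that every node of $G_0$ is on a disc. In each disc add a path through $v_1,\dots,v_r$ and a new node adjacent to all of them. The components of the resulting embedded graph have radius $O(p)$, and hence treewidth $O(p^2)$ (Dujmović, Morin and Wood, 2017). Replacing each $v_i$ by $W_i$ in the bags gives the bound, as in Dvořák and Thomas (2014, Lemma 10).

Divide the grid of $F$ into $M\times M$ square tiles, where $M=O(p^3)$ exceeds this bound. Contracting the tiles gives a minor of treewidth at least $M$. So some tile has no marked node. In its interior choose $9p+3$ squares of order $N$, with gaps between them.

Suppose each of these squares has a *bad edge*: an edge of $F$ from a node off its border to a node at distance more than one. Choose one bad edge for each square. Each square then points to at most one other square, so we can keep $3p+1$ squares none of which points to another kept square.

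Contract the rest of the grid to a single node $z$, and retain only the grid edges and the bad edges of the kept squares. A square together with $z$ is a 3-connected planar graph in which the ends of the bad edge share no face. Thus we obtain a graph with $3p+1$ nonplanar blocks. Its Euler genus is at least $3p+1$, by additivity over blocks (Stahl and Beineke, 1977).

On the other hand, all marked nodes were contracted into $z$. So this graph is a minor of the graph obtained by identifying all vortex nodes, which has Euler genus at most $3p$. This is a contradiction.

Hence some square has no bad edge, and its groups satisfy property 1. Each of its rows meets at least $N$ of the original columns. If $|X|<N$, one of these columns misses $X$ and lies in the heavy component. The same holds with rows and columns exchanged. This gives property 2. □

## 6. Finding a crossed clique

Let $H$ be a $\theta$-robust blossom with a local grid of order $N\le\theta$. For a square $Q$ of cells, $H[Q]$ denotes the subgraph induced by their union. Squares will have odd order. Put

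$$\rho=12\lceil\log n\rceil+41,\qquad k=\binom m2 .$$

Part (b) of the next lemma is the point where factor-criticality is needed. It fails, for instance, in a grid with every edge subdivided once.

**Lemma 6.1.** *Let $Q$ be a square of order at least $\rho$, and let $x_1,x_2,x_3$ be nodes in the middle cells of three different sides of $Q$.*

(a) *If the cells off the border of $Q$ induce a nonbipartite graph, then $H[Q]$ has $x_1$–$x_2$ paths of both parities.*

(b) *If $H[Q]$ is bipartite, then each color class has a node $v$ that is joined to $x_1,x_2,x_3$ by three paths in $H[Q]$ having only $v$ in common.*

**Proof.** (a) Let $C$ be an odd cycle off the border. It suffices to find two disjoint paths in $H[Q]$ from $\{x_1,x_2\}$ to $C$. If there are none, some node $v$ meets all such paths.

The cells not containing $v$ lie in one component of $H[Q]-v$, and this component contains $x_1$ or $x_2$. So the component containing $C-v$ lies inside the cell of $v$, which is then off the border. By property 1 it is a component of $H-v$. This contradicts the 2-connectivity of $H$.

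(b) Call a cell *deep* if it is at distance at least five from the border of $Q$. A *pocket* is a nonempty connected set $D$ with $|\partial D|\le2$ that lies in the union of two cells of $Q$. A node is *firm* if it lies in no pocket.

A cell that meets a set $D$ either lies in $D$ or contains a node of $\partial D$. Deleting two cells leaves $Q$ connected, except possibly for one corner. These two facts imply:

(∗) A connected set with at most two neighbors that lies within distance three of a deep cell is a pocket.

A firm node $v$ in a deep cell has the three required paths. Otherwise, by Menger's theorem, there is a set $X$ of at most two other nodes such that the component $D$ of $H[Q]-X$ containing $v$ has no $x_i$. Some $x_i$ lies in a cell that misses $X$. By the same two facts, $D$ meets only cells that contain a node of $X$. These cells are within distance one of the cell of $v$. So $\partial D\subseteq X$, and $D$ is a pocket, a contradiction.

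It remains to show that the firm nodes in deep cells cannot all have one color, say black. Suppose they do. All nodes and pockets considered below will lie in deep cells.

If two pockets intersect or are adjacent, their union has at most two neighbors. For disjoint adjacent pockets this is immediate. For intersecting ones it follows from

$$|\partial(D\cup D')|+|\partial(D\cap D')|\le|\partial D|+|\partial D'|$$

and 2-connectivity. By (∗) the union is a pocket. So maximal pockets are disjoint and nonadjacent, and each has exactly two neighbors. Both neighbors are firm, and hence black.

The neighbors of a firm node $v$ are white, so they lie in maximal pockets. There are at least three of these pockets. Otherwise $v$ together with them would be a pocket, by (∗).

Since $H$ is factor-critical, $|\partial I|>|I|$ for every nonempty stable set $I$. To see this, delete a node of $\partial I$ and take a perfect matching of the rest. The black nodes of a maximal pocket have all their neighbors in that pocket. So every maximal pocket has more white nodes than black ones.

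Let $F$ be a nonempty set of firm nodes, let $\mathcal D$ be the family of maximal pockets adjacent to $F$, and let $F'$ be the set of their neighbors. Then $|\mathcal D|\ge3|F|/2$. The white nodes of these pockets form a stable set, whose neighbors are black nodes of the pockets or nodes of $F'$. Hence

$$|F'|\ge|\mathcal D|\ge\tfrac32|F| .$$

Every node of $F'$ is firm and lies within distance three of $F$.

There is a firm node within distance two of the central cell. Start from it and repeat this step $2\lceil\log n\rceil$ times. By the choice of $\rho$ we stay in deep cells, and we obtain more than $n$ nodes, a contradiction. □

**Lemma 6.2.** *Suppose $H[Q]$ is bipartite, and $Q'$ is obtained from $Q$ by removing $6k$ layers of cells. Let $Y$ be a set of more than $2k$ nodes of one color, lying in distinct cells directly above the top row of $Q'$. Then $H-Q'$ has $k$ disjoint odd paths with both ends in $Y$.*

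**Proof.** Otherwise, by (B), a set $X$ with $|X|\le2k-2$ meets all such paths. We use twice the following consequence of Menger's theorem: if no single node meets all paths between $Y$ and an odd cycle, then there is an odd path with both ends in $Y$.

Take an odd cycle in a heavy blossom of $H-X$. For every node $v$, what remains of this cycle lies in the heavy component of $H-X-v$. So does a node of $Y$, since some column through $Y$ misses $X\cup\{v\}$. Hence $H-X$ has an odd path $P$ with both ends in $Y$.

Number the removed layers $R_1,\dots,R_{6k}$ from the inside. Choose three consecutive layers $R_{i-2},R_{i-1},R_i$ that miss $X$. By property 1, $R_i$ separates its inside from its outside.

Cut $P$ at its nodes in $R_i$. The pieces that lie in $H[Q]$ have the parity prescribed by the colors of their ends. Since $P$ is odd and its ends have the same color, some piece $P'$ does not. It has both ends in $R_i$ and its interior outside $R_i$. Joining its ends within $R_i$ gives an odd cycle $C$ in $H-X-Q'$.

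Let $v$ be any node. The two parts of $P$ before and after $P'$ are disjoint paths from $C$ to $Y$, so one of them misses $v$. Before it can enter $Q'$, it meets both $R_{i-1}$ and $R_{i-2}$. One of these two layers misses $v$. That layer is connected, and is joined to $Y$ by a column segment above $Q'$ that misses $X\cup\{v\}$.

So no single node separates $C$ from $Y$ in $H-X-Q'$. This graph therefore has an odd path with both ends in $Y$, contrary to the choice of $X$. □

We also need a standard fact on drawings. A plane graph of maximum degree three has an orthogonal drawing, with the same embedding, in a grid of polynomial size; see Tamassia (1987). Leaves on the outer face can be led to prescribed points of the top side, provided their order is respected.

Magnify such a drawing and lay it on the cells. Each node that is not a leaf receives a square of a chosen order, its *site*. Each edge receives a path of cells that leaves its sites at the middles of their sides. The sites and paths are otherwise disjoint. Since cells are connected, the edges can be realized by disjoint paths of $H$ between the sites.

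**Proof of Proposition 5.1.** Choose the following parameters in order.

- $N_1\ge4k+2$ is odd, and a square of order $N_1$ can hold the plane graph of Case 2, which has $O(m^4)$ nodes, with sites of order $\rho$.
- $N_2=N_1+12k$.
- A grid of order $N$ can hold the plane graph of Case 1, which also has $O(m^4)$ nodes, with sites of order $N_2+2$.
- $\theta$ is at least $N$ and $p$, and exceeds the bound in Lemma 5.4.

All four can be taken to be $(m\log n)^{O(1)}$. Let $A$ be given by Lemma 5.3, and suppose $G-A$ has a $\theta$-robust blossom $H$. It has a local grid of order $N$. We show that $H$ contains a crossed $K_m$, which is a contradiction.

*Case 1. No square of order $N_2$ induces a bipartite graph.*

Draw $K_m$ in the plane with $O(m^4)$ crossings. Subdivide its edges into wires and put a grid $\Gamma$ at each crossing. This gives a planar crossed $K_m$. Split it into a plane graph $J$ of maximum degree three.

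Lay out $J$ with a site for every node and an additional site on every edge. In the site of a node, join the incoming paths by a subdivided star. In the site of an edge, use Lemma 6.1(a) to make the whole path of that edge odd. Then $H$ contains $J$.

*Case 2. Some square $Q$ of order $N_2$ induces a bipartite graph.*

Let $Q'$ be the concentric square of order $N_1$. For each cell in the top row of $Q'$, choose a neighbor of it in the cell directly above. More than $2k$ of the chosen nodes have the same color, say black. Lemma 6.2 gives $k$ disjoint odd paths in $H-Q'$ with ends among them. Assign one of these paths to each pair of terminals.

Take a disc with $m$ terminals inside. Mark the $2k$ ends of the paths on its boundary, in their left-to-right order. For each pair of terminals, draw one segment from each terminal to one end of the assigned path, using both ends. In general position there are $O(m^4)$ crossings.

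Put a grid $\Gamma$ at each crossing. Split the terminals and the grid nodes so as to obtain a plane graph of maximum degree three. Each terminal has become a tree. Color these trees and the split grids properly, with the copies of the terminals black.

Lay out this graph in $Q'$, with its leaves leading to the ends of the odd paths. By Lemma 6.1(b), every other node can be represented in its site by a node of the prescribed color. As $H[Q]$ is bipartite, each edge of a tree or of a split grid becomes an odd path.

It remains to check the wires. Opposite corners of $\Gamma$ have the same color. So each half of a wire, running from a black copy of a terminal to a black end of an odd path, has even length when the grids it passes are counted as single nodes. Together with the odd path, the wire is odd. Thus $H$ contains a crossed $K_m$. □

## 7. The size of systems for matching

**Theorem 7.1.** *Every graph $G$ with $n\ge2$ nodes satisfies $d(G)\le(1+\kappa(G)+\log n)^{O(1)}$.*

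**Proof.** Put $m=\max\{4,\kappa(G)+1\}$. No subgraph of $G$ contains a crossed $K_m$. Let $D(\nu)$ be the largest depth of a subgraph with at most $\nu$ nodes, so $D(\nu)=0$ for $\nu<3$.

Apply Proposition 5.1 to such a subgraph. After deleting at most $\theta$ nodes, each remaining blossom has a set of at most $\theta$ nodes whose deletion leaves only blossoms with at most $2\nu/3$ nodes. By Lemma 2.1,

$$D(\nu)\le2\theta+D(2\nu/3),\qquad \theta\le(m\log n)^{O(1)} .$$

The recursion has $O(\log n)$ levels. □

The main theorem follows.

**Theorem 7.2.** *There is an absolute constant $C$ with the following property. Let $G$ have $n\ge2$ nodes, none isolated, and let $s=\operatorname{xc}(G)$. Then*

$$\kappa(G)+\log n\le C\log s,\qquad d(G)\le\big(\kappa(G)+\log n\big)^{C},\qquad s\le n^{C(d(G)+1)} .$$

*In particular, for some $k\le(C\log s)^C$ the system $R_k(K_n)$ projects onto $P(G)$, and it has size $2^{(\log s)^{O(1)}}$.*

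**Proof.** The polytope $P(G)$ has dimension $|E(G)|\ge n/2$, so $s\ge n/2+1$. Lemma 3.1 and Theorem 4.1 give $\kappa(G)=O(\log s)$. This proves the first inequality. The second is Theorem 7.1, since $\kappa(G)\ge2$. The third, and the last statement, follow from Theorem 2.2 with $k=d(G)$. □

**Corollary 7.3.** *For a class of graphs, the following are equivalent, where $n\ge2$ denotes the number of nodes of a member.*

(a) *The matching polytopes have linear extended formulations of size $2^{(\log n)^{O(1)}}$.*

(b) *The blossom depth is $(\log n)^{O(1)}$.*

(c) *The crossed cliques contained in a member have order $(\log n)^{O(1)}$.*

(d) *For some $k=(\log n)^{O(1)}$, every member $G$ and every weight function $w$, the maximum weight of a matching of $G$ is the value of*

$$\text{maximize }\sum_{e\in E(G)}w(e)x(e)\quad\text{subject to }R_k(K_n).$$

**Proof.** Theorem 4.1 and Lemma 3.1 give (a)⇒(c). Theorem 7.1 gives (c)⇒(b), and Theorem 2.2 gives (b)⇒(d). In case (d) the system projects onto $P(G)$, which gives (a). □

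**Remark 7.4.** The equivalence of (a) and (c) fails for perfect matchings. Case 1 above uses planar crossed cliques with $O(m^4)$ nodes, and the perfect matching polytopes of planar graphs have compact systems by Barahona (1993). The exposed nodes of the matchings $M(\beta)$ are therefore essential.
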